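\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Fpm}{\{-1,+1\}}

\title{A parity proof of the divisibility theorem\\ for odd $J$-characteristics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a two-level design on an odd number $n$ of factors whose
$J$-characteristics of odd order below $n$ are all zero. Eendebak (2026) used
Walsh--Hadamard inversion to show that $2^{n-1}$ divides its characteristic of
order $n$. We give a proof directly from the definition: this characteristic
equals the sum of $x_1(x_1+x_2)\cdots(x_1+x_n)$ over the runs $x$, and each of
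the $n-1$ brackets is even. Like the original, the proof allows arbitrary
integer multiplicities.
\end{abstract}

\medskip
\noindent\textbf{Keywords:} $J$-characteristics; divisibility; two-level
designs; even--odd designs.

\smallskip
\noindent\textbf{MSC 2020:} 05B15 (primary); 62K15 (secondary).

\section{Introduction}

We view a two-level design as an $N\times n$ array with entries $\pm1$. Its
rows, which may repeat, are the \emph{runs}, and its columns, labelled by
$[n]=\{1,\dots,n\}$, are the \emph{factors}. Multiplying the columns in a set
$s\subseteq[n]$ entrywise and adding up the result gives the signed
\emph{$J$-characteristic}~\cite{DengTang1999,Tang2001}
\begin{equation}\label{eq:def}
  j(s)=\sum_{\text{runs }x}\ \prod_{i\in s}x_i ,
\end{equation}
whose \emph{order} is $|s|$. The notation $J_q\equiv0$ says that all
characteristics of order $q$ are zero, and \emph{strength $t$} means that this
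holds for $1\le q\le t$.

Eendebak~\cite{Eendebak2026} proved the divisibility theorem stated below. He
used it to confirm a conjecture of Eendebak, Schoen, Vazquez and
Goos~\cite{ESVG2023}, which excludes even--odd designs (those with nonzero
characteristics of both parities) of strength~$3$ with $56$ or $64$ runs, at
least nine factors, and $J_5\equiv J_7\equiv0$. His proof, the only earlier one
we know, establishes the orthogonality of the Walsh characters and deduces the
inversion formula that recovers a design from its characteristics. It then
applies that formula at two antipodal points, subtracts to remove the even
orders, and divides by two.

The proof given here replaces all of these steps by the expansion of one
product of $n-1$ even numbers and a sign. No even-order characteristic appears
in it. The idea is adapted from the classical proof that the order $N>2$ of a
Hadamard matrix is a multiple of four (see e.g.~\cite{Paley1933}): three
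orthogonal columns satisfy $N=\sum(x_1+x_2)(x_1+x_3)$, summed over the rows,
and both brackets are even.

\paragraph{Main results.}
Both statements are due to Eendebak. Our contribution is the proof of the
first.

\begin{enumerate}[nosep]
  \item (Theorem~\ref{thm:divis}) For odd $n$, the vanishing of all
        characteristics of odd order below $n$ forces $2^{n-1}\mid j([n])$.
  \item (Corollary~\ref{cor:main}) In a design of strength $3$ with
        $J_5\equiv J_7\equiv0$ and fewer than $256$ runs, all odd-order
        characteristics are zero.
\end{enumerate}

\section{Preliminaries}

Only notation is needed. For a function $f:\Fpm^n\to\mathbb Z$ and a set
$s\subseteq[n]$, put
\[
  \chi_s(x)=\prod_{i\in s}x_i,
  \qquad
  j(s)=\sum_{x\in\Fpm^n}f(x)\,\chi_s(x).
\]
This agrees with \eqref{eq:def} when $f(x)$ counts the occurrences of the run
$x$ in a design. In the theorem, $f$ may also take negative values.

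\section{The divisibility theorem}

\begin{theorem}[{\cite[Theorem~3]{Eendebak2026}}]\label{thm:divis}
Suppose that $n\ge1$ is odd and that $f:\Fpm^n\to\mathbb Z$ has $j(s)=0$
whenever $|s|$ is odd and less than $n$. Then $2^{n-1}$ divides $j([n])$.
\end{theorem}

\begin{proof}
Multiply out $x_1(x_1+x_2)(x_1+x_3)\cdots(x_1+x_n)$. One term is
$x_1x_2\cdots x_n$. Every other term is a monomial of degree $n$ in which $x_1$
is repeated, so cancelling factors $x_1^2=1$ turns it into some $\chi_s(x)$
with $|s|$ odd and less than $n$. By hypothesis these terms sum to zero against
$f$, leaving
\begin{equation}\label{eq:key}
  j([n])=\sum_{x\in\Fpm^n}f(x)\,x_1(x_1+x_2)(x_1+x_3)\cdots(x_1+x_n).
\end{equation}
Each of the $n-1$ brackets is even, so $2^{n-1}$ divides every summand.
\end{proof}

For example, when $n=3$ the expansion reads
\[
  x_1(x_1+x_2)(x_1+x_3)=x_1x_2x_3+x_1+x_2+x_3 .
\]

\begin{remark}[Relation to the proof by inversion]
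The product in \eqref{eq:key} vanishes on $\Fpm^n$ except at
$\pm\mathbf 1$, where $\mathbf 1=(1,\dots,1)$. Evaluating the sum therefore
recovers the identity $j([n])=2^{n-1}\bigl(f(\mathbf 1)-f(-\mathbf 1)\bigr)$
with which the proof in~\cite{Eendebak2026} ends. That proof depends on
isolating individual runs, which its orthogonality lemma does by means of the
product $\prod_i(1+x_iy_i)$. Ours needs to know nothing about the values of the
brackets beyond their parity.

The difference shows when the levels are arbitrary odd integers, such as
$\pm1,\pm3$. The product then no longer isolates an antipodal pair, but its
brackets are still even. So if every monomial of degree $n$ other than
$x_1\cdots x_n$ sums to zero over the runs, the same expansion shows that the
sum of $x_1\cdots x_n$ is a multiple of $2^{n-1}$.
\end{remark}

\section{The main corollary}

The conjecture of~\cite{ESVG2023} follows from the theorem as
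in~\cite{Eendebak2026}, by passing to a smallest odd set with a nonzero
characteristic.

\begin{corollary}[{\cite[Corollaries~4 and~6]{Eendebak2026}}]\label{cor:main}
Suppose that a two-level design with $N$ runs has a nonzero characteristic of
odd order, and let $q$ be the least such order. Then $N\ge2^{q-1}$. If the
design also has strength $3$ and $J_5\equiv J_7\equiv0$, then $N\ge256$, which
excludes $N=56$ and $N=64$.
\end{corollary}

\begin{proof}
Choose $s$ with $|s|=q$ and $j(s)\ne0$, and erase the columns outside $s$,
keeping all $N$ rows. By \eqref{eq:def}, this changes no $j(u)$ with
$u\subseteq s$. As $q$ is least, Theorem~\ref{thm:divis} applies to the
remaining array and gives $2^{q-1}\le|j(s)|\le N$. The further assumptions rule
out $q=1,3,5,7$, so under them $N\ge2^8$.
\end{proof}

\section{Sharpness}

The half-fraction used in~\cite{Eendebak2026} shows that, for every odd $n$,
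the divisor in Theorem~\ref{thm:divis} is the largest possible.

\begin{proposition}[{\cite[Proposition~7]{Eendebak2026}}]
For $n\ge1$, take as runs the $2^{n-1}$ vectors $x\in\Fpm^n$ with
$x_1\cdots x_n=1$, once each. This design has strength $n-1$ and
$j([n])=2^{n-1}$.
\end{proposition}

\begin{proof}
Every run contributes $1$ to $j([n])$. If $0<|s|<n$, reverse the signs of one
column in $s$ and one column outside $s$. This permutes the runs and negates
$\chi_s$, so $j(s)=0$.
\end{proof}

With $n=9$, this design attains the bound of $256$ runs in
Corollary~\ref{cor:main}.

\end{document}
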